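# Wiring Alone: Frozen Layers with Dense Residual Weights Are Universal at Depth √(2d)

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepCrossAttention gives every pair of layers a trainable residual weight for each of the $d$ features. We ask what these weights can express when the layers themselves are frozen. With generic linear layers they express every $d\times d$ matrix at depth $\sqrt{2d}+O(1)$, and we locate the least such depth up to three layers. Keeping only the first and last-$k$ connections raises the threshold to order $d/k+k$. For layers of large rank $r$, the expressible class becomes full-dimensional at depth $(1+o(1))\max\{\sqrt{2d},2d/r\}$. Frozen ReLU layers reproduce any width-$d$ network with about $\sqrt{2d}$ layers per target layer, where the known construction for normalization parameters uses about $d$. The same idea applies when the layers are cyclic shifts: over every field, $\sqrt{2d}+O(d^{1/3})$ shifts suffice for any matrix-vector product. This improves on the $2\sqrt d$ shifts of baby-step giant-step and closes the factor-$\sqrt2$ gap left by Wang and Raviv for one-port all-to-all encode.

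## 1 Introduction

Generalized residual networks (GRNs) replace the plain sum of earlier layer outputs by a learned combination. Heddes et al. (2025) build DeepCrossAttention (DCA) from them. In their GRN-v2, each connection between two layers carries one weight per feature. These weights form a very small part of the model, can be added to a pre-trained network, and can be truncated to the input and the last $k$ layers.

**What do the inner connections add?** Heddes et al. show that trainable linear layers of collective rank $r_*$ give the class of diagonal matrices plus matrices of rank at most $r_*$. That class is already attained when every layer reads only the input, so it is the same for every truncation. Trainable layers therefore hide the contribution of the connections between layers. To isolate it, we freeze the layers and ask: *how deep must a GRN be before its residual weights alone can express every linear map?*

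A GRN-v2 with $T$ layers has about $dT^2/2$ residual weights, so depth about $\sqrt{2d}$ is necessary. The standard way to use such weights splits the layers into two groups and tunes the connections from the first group to the second. The output is then linear in the tuned weights, but only half of the pairs are used, and the depth is $2\sqrt d$. To do better, a layer must serve both as a source and as a destination, and the equations become nonlinear.

**Our contribution.** We show that these equations can be made triangular. Each layer is responsible for a few rows of the target, and its remaining output serves as new features for later layers. This has the following consequences.

- Generic frozen layers become universal within three layers of the counting bound (Theorem 4.1).
- The threshold changes in a quantifiable way under truncation and under a rank constraint (Theorems 4.1 and 4.2).
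- At the depth where the full GRN has zero excess risk, a GRN truncated at a fixed $k$ explains a vanishing fraction of a random target (Theorem 4.3).
- The constant $\sqrt2$ is also attained by cyclic shifts, over every field (Theorem 4.4).
- The construction extends to ReLU and attention layers (Proposition 4.5).

## 2 Related Work

DenseFormer (Pagliardini et al., 2024) learns one scalar for each pair of layers, and Hyper-Connections (Zhu et al., 2024) mix a fixed number of streams. Our results depend on GRN-v2 having both all pairs and per-feature weights. Chen et al. (2026) determine the depth needed to represent a matrix by diagonal plus low-rank factors, with the low-rank parts trainable.

Frankle et al. (2021) trained only the normalization parameters of random networks. The closest theory is that of Giannou et al. (2023), who reconstruct one target layer of width $d$ from $\lceil d/j\rceil+1$ frozen layers of width $dj$. This is about $d^2$ frozen neurons for every $j$, whereas GRN weights need about $\sqrt2\,d^{3/2}$. We borrow their use of shifts to keep a ReLU in its linear range. Chains of fixed mixers and tunable diagonals have also been studied (Huhtanen and Perämäki, 2015). They need depth of order $d$, and having enough parameters does not ensure that every target is reached (Álvarez-Vizoso and Barral, 2025).

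With cyclic shifts as layers, a GRN-v2 is the usual model for linear maps on packed ciphertexts. The baby-step giant-step method (Halevi and Shoup, 2018) uses $\lceil2\sqrt d\rceil-2$ shifts, and is the two-group construction above. Wang and Raviv (2022) study the related all-to-all encode problem, in which each of $d$ processors needs a linear combination of all their inputs. For one port, they prove by counting that a schedule serving all matrices has communication cost at least $\sqrt{2d}-O(1)$. Their algorithm is within a factor $\sqrt2$ of this bound, and we know of no better one. Our counting bound is the real analogue of theirs. The idea of saving a factor $\sqrt2$ over baby-step giant-step by preprocessing the coefficients goes back to Paterson and Stockmeyer (1973), for polynomial evaluation.

## 3 Method

**Notation.** Throughout, $d\ge2$. For $R\subseteq[d]$, $P_R$ is the coordinate projection onto $R$, and $M[R,:]$ consists of the rows of $M$ in $R$. The cyclic shift $S$ is given by $(Sx)_i=x_{i+1}$, with indices modulo $d$. "Almost every" refers to Lebesgue measure.

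### 3.1 Frozen GRNs

A GRN-v2 with layers $f_1,\dots,f_T$ has diagonal weight matrices $D_{t,s}$ for $0\le s<t\le T+1$. It computes

$$y_0=x,\qquad y_t=f_t\Big(\sum_{s<t}D_{t,s}y_s\Big),\qquad \widehat y=\sum_{s\le T}D_{T+1,s}y_s .$$

We fix the layers and vary only the $D_{t,s}$. For linear layers $f_t(z)=V_tz$, write $y_t=F_tx$ and $\widehat y=\Psi_V(D)x$. Let $\mathcal C(V)$ be the set of all matrices $\Psi_V(D)$. It is closed under scalar multiplication.

**First and last-$k$.** The truncated GRN sums the intermediate outputs before weighting them. Equivalently, for each $t$ the matrices $D_{t,s}$ with $1\le s<t-k$ are equal. We write $\mathcal C_k(V)$ for its class, so that $\mathcal C_\infty=\mathcal C$. Set

$$N_k(T)=\sum_{t=1}^T\min\{t,k\},\qquad \tau_k=\min\{T:N_k(T)\ge d\},\qquad \tau=\tau_\infty .$$

The truncated GRN has $dN_{k+2}(T+1)$ weights. We have $|\tau-\sqrt{2d}|<1$, and $\tau_k=\lceil d/k+(k-1)/2\rceil$ for $k\le\tau$.

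### 3.2 Fitting the target row by row

Layer $t$ has $td$ incoming weights. Once the earlier weights are fixed, $F_t$ is linear in them. For a target $A$, choose a set $R_t$ of $t$ new rows and solve

$$\Big(V_t\sum_{s<t}D_{t,s}F_s\Big)[R_t,:]=A[R_t,:].$$

This is a square linear system. The readout $\sum_tP_{R_t}F_t$ then matches $1+2+\dots+T$ rows of $A$.

The systems depend on $A$, so they may be singular for some targets. To reach every target, we give up two rows per layer and show that the systems remain solvable near $A=I$. The readout can subtract $I$ and rescale, which turns a neighborhood of $I$ into the whole space.

## 4 Theoretical analysis

All proofs are in the appendices.

### 4.1 Frozen linear model

**Theorem 4.1.** Let $1\le k\le\infty$.

(i) If $T\le\tau_{k+2}-2$, then $\mathcal C_k(V)$ has measure zero for every $V$.

(ii) If $T\ge\tau_k$, then for almost every $V$, $\mathcal C_k(V)$ contains almost every matrix.

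(iii) If $k\ge3$ and $T\ge\tau_{k-2}+2$, then for almost every $V$, $\mathcal C_k(V)=\mathbb R^{d\times d}$.

Without truncation, the class thus has measure zero at depth $\tau-2$, has full measure at depth $\tau$, and contains everything at depth $\tau+2$.

We next turn to the low-rank layers of Heddes et al. Here "almost every" refers to the factors in $V_t=U_tW_t$, with $U_t,W_t^{\mathsf T}\in\mathbb R^{d\times r}$.

**Theorem 4.2.** Let the layers have rank at most $r$.

(i) If $\mathcal C(V)$ has positive measure, then
$$T+1\ge\max\Big\{\tau,\ \Big(1-\sqrt{2/r}\Big)\frac{2d}{r}\Big\}.$$

(ii) Let $\rho=\min\{r,\lfloor\sqrt{2d}\rfloor-1\}$. If $T\ge2\lceil d/\rho\rceil+1$, then $\mathcal C(V)$ has nonempty interior for almost every $V$.

(iii) Let $\rho'=\min\{r,\lfloor\sqrt d\rfloor\}$. If $T\ge2\lceil d/\rho'\rceil$, then $\mathcal C(V)=\mathbb R^{d\times d}$ for almost every $V$.

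As $r\to\infty$, parts (i) and (ii) match at $(1+o(1))\max\{\sqrt{2d},2d/r\}$. Part (iii) is the two-group construction, and part (i) shows that it is asymptotically optimal for $1\ll r\le\sqrt d$.

### 4.2 Trade-off between test error and depth

For isotropic inputs and target $A$, the optimal excess risk of a class is $\mathsf{ER}^*(\mathcal C)=\inf_{M\in\mathcal C}\|A-M\|_F^2$.

**Theorem 4.3.** Let $1\le k\le\infty$.

(i) For almost every $V$ and every $A$,
$$\mathsf{ER}^*(\mathcal C_k(V))\le\big(1-N_k(T)/d\big)_+\|A\|_F^2 .$$

(ii) For every $V$, if $A$ has independent standard normal entries, then
$$\mathbb E\,\mathsf{ER}^*(\mathcal C_k(V))\ge d^2-100\,d\,N_{k+2}(T+1)\log d .$$

### 4.3 Cyclic shifts as layers

Shifts are far from generic, since a shift does not mix coordinates at all. They nevertheless reach the same threshold. The definitions of Section 3.1 make sense over any field.

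**Theorem 4.4.**

(i) For every $d$ there are cyclic shifts $V_1,\dots,V_T$, with
$$T\le\sqrt{2d}+O(d^{1/3}),$$
such that $\mathcal C(V)=\mathbb F^{d\times d}$ for every field $\mathbb F$. Given $A$, a randomized algorithm finds the weights with polynomially many field operations.

(ii) If $d=2(q^2+q+1)$ for a prime power $q$, then over $\mathbb R$ it suffices to take $T=2q+2=\lceil\sqrt{2d}\rceil$ shifts.

For example, every real $62\times62$ matrix can be applied with 12 shifts, where baby-step giant-step uses 14.

To obtain an all-to-all encode algorithm, let processor $i$ hold coordinate $i$ of each $y_t$. A shift is then one round in which every processor sends and receives one field element, and the schedule does not depend on $A$. Part (i) and Lemma 2 of Wang and Raviv (2022) show that the optimal one-port cost, their $C_2$, is $(1+o(1))\sqrt{2d}$ over every finite field.

Their algorithm also minimizes the number of rounds, and ours does not. Ours likewise has a larger multiplicative depth than baby-step giant-step, so we claim no practical speed-up for encrypted computation.

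### 4.4 Insights from the analysis

**Role of long connections.** At depth $\tau+2$ the full GRN has zero excess risk for every target. At the same depth, the first and last-$k$ GRN retains a fraction $1-O(k\log d/\sqrt d)$ of the risk of the zero predictor on a Gaussian target. For $d=512$, the default width in Heddes et al., 34 frozen layers are universal with all connections, while $k=2$ requires at least 129.

**Role of layer rank.** Trainable layers are universal at collective rank $d$. Frozen layers of rank $1\ll r\le\sqrt d$ need collective rank $rT=(2+o(1))d$. Freezing therefore costs a factor of two in this range. Rank beyond $\sqrt{2d}$ no longer lowers, to leading order, the depth at which the class becomes full-dimensional.

### 4.5 Extension to nonlinear models

Consider frozen layers $f_t(z)=V_t\sigma(U_tz)+c_t$, where $U_t,V_t\in\mathbb R^{d\times d}$ and $\sigma$ is the ReLU.

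**Proposition 4.5.** For almost every choice of frozen parameters, the following hold.

(i) At depth $T=(L+1)(\tau+3)$, the residual weights can reproduce exactly, on any bounded set, any ReLU network $\mathbb R^d\to\mathbb R^d$ with $L$ hidden layers of width $d$.

(ii) Let these layers alternate with frozen multi-head attention layers with $d\times d$ projections. As in DCA, let the queries, keys and values come from three separate GRNs. Then $O(L\sqrt d)$ layers can reproduce exactly, on bounded inputs, any normalization-free transformer with $L$ blocks, the same width and heads, and ReLU MLPs of width $O(d)$.

GRN-v3 reduces to GRN-v2 when its gates are zero, so all of our constructions apply to it as well.

## 5 Conclusion

With frozen generic layers, the residual weights of GRN-v2 express every linear map almost as soon as there are enough of them. The long connections are what make depth $\sqrt{2d}$ possible. These are results about representation: we do not bound the size of the weights or analyze gradient descent. We leave open the exact universality threshold among the depths $\tau-1,\dots,\tau+2$, and whether Proposition 4.5 needs depth of order $L\sqrt d$ for large $L$.

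## A Proof of Theorem 4.1

We use repeatedly that a nonzero polynomial is nonzero almost everywhere. In particular, finitely many nonempty Zariski-open subsets of an affine space have a common point.

**Part (i).** The class is a polynomial image of a space of dimension $dN_{k+2}(T+1)<d^2$, so it has measure zero.

**Reduction to banded networks.** Call a network *banded* if $D_{t,s}=0$ whenever $t\le T$ and $t-s>k$. Its readout is unrestricted. Expanding over paths gives

$$\Psi_V(D)=\sum_{j\ge0}\ \sum_{1\le t_1<\dots<t_j\le T}D_{T+1,t_j}V_{t_j}\cdots D_{t_2,t_1}V_{t_1}D_{t_1,0},$$

where the term $j=0$ is $D_{T+1,0}$. Hence $\Psi_V(D)^{\mathsf T}=\Psi_{V'}(D')$, with $V'_t=V_{T+1-t}^{\mathsf T}$ and $D'_{t,s}=D_{T+1-s,\,T+1-t}$.

If $D$ is banded, then $D'_{t,s}=0$ for $1\le s<t-k$, so $D'$ is a first and last-$k$ network. It therefore suffices to prove (ii) and (iii) for banded networks.

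Fix disjoint sets $R_1,\dots,R_T\subseteq[d]$. Given the layers and the earlier weights, let $L_t$ be the linear map from the permitted weights $(D_{t,s})_s$ to $F_t[R_t,:]$.

**Lemma A.1.** Suppose that at some banded network $(V^0,D^0)$ every $L_t$ is onto, and that $F_t[R_t,:]=A^0[R_t,:]$ for all $t$. Then there is a polynomial $Q$ with $Q(V^0,A^0)\ne0$ and the following property. Whenever $Q(V,A)\neq0$, some banded weights give $F_t[R_t,:]=A[R_t,:]$ for all $t$.

*Proof.* We construct the weights as rational functions of $(V,A)$ that are defined at $(V^0,A^0)$ and equal $D^0$ there. Suppose this has been done for the layers before $t$. The entries of $L_t$ are then rational functions defined at that point.

Choose $d|R_t|$ columns of $L_t$ that form an invertible matrix at the point. Keep the other weights of layer $t$ at their values in $D^0$, and solve for the chosen ones by Cramer's rule. The solution is defined at the point and, by uniqueness, agrees with $D^0$ there. Finally, let $Q$ be the product of all denominators. ∎

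**Lemma A.2.** Let $K\in\mathbb R^{n\times d}$ have all $n\times n$ minors nonzero. If $M$ ranges over the matrices supported on $n$ given cyclic diagonals, then $KM$ ranges over all of $\mathbb R^{n\times d}$.

*Proof.* Each column of $M$ has $n$ free entries, and the corresponding columns of $K$ form a basis. ∎

In both remaining parts, $D^0$ is the chain: $D^0_{t,t-1}=I$, and the other weights into the layers are zero.

**Part (ii).** Choose any disjoint sets with $|R_t|\le\min\{t,k\}$. Surjectivity of $L_t$ at the chain is a Zariski-open condition on $V$. We show that it is nonempty for each $t$ with $n=|R_t|\ge1$.

Take $V_s=S$ for $s<t$, and let $V_t[R_t,:]$ be a Vandermonde matrix with distinct nodes. Layer $t$ can read $F_s=S^s$ for $t-n\le s<t$. Its input therefore ranges over all matrices supported on $n$ cyclic diagonals, and Lemma A.2 applies.

So some $V^0$ makes all the $L_t$ onto, and Lemma A.1 gives a nonzero polynomial $Q$. Put $R=\bigcup_tR_t$. Using the readout $\sum_tP_{R_t}F_t$, we conclude:

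$$\text{for almost every }V,\text{ a banded network represents }P_RA\text{ for almost every }A. \tag{A.1}$$

Here $R$ may be any set of at most $N_k(T)$ rows. If $T\ge\tau_k$, take $R=[d]$.

**Part (iii).** We have $\sum_{t\le T}(\min\{t,k\}-2)_+=N_{k-2}(T-2)\ge d$. So we may partition $[d]$ into sets with $|R_t|\le(\min\{t,k\}-2)_+$.

Consider the affine space of tuples $(F_1,\dots,F_T)$ with $F_t[R_t,:]=I[R_t,:]$ for all $t$, and put $F_0=I$. Any tuple of invertible matrices in this space is produced by the chain with layers $V_t=F_tF_{t-1}^{-1}$. For these layers,

$$V_t[R_t,:]=F_{t-1}^{-1}[R_t,:].$$

The right side defines $L_t$ whenever $F_{t-1}$ is invertible, and surjectivity is a Zariski-open condition on the tuple. We again show that it is nonempty for each $t$ with $n=|R_t|\ge1$.

First choose an invertible $H$ such that $H[R_{t-1},:]=I[R_{t-1},:]$ and all maximal minors of $H[R_t,:]$ are nonzero. This is possible because $R_{t-1}$ and $R_t$ are disjoint. Set $F_{t-1}=H^{-1}$, which has the required rows in $R_{t-1}$.

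Since $n+2\le\min\{t,k\}$, layer $t$ can also read the $n+1$ matrices $F_{t-n-2},\dots,F_{t-2}$. Row $i$ is prescribed in at most two of them, namely $F_0$ and the $F_s$ with $i\in R_s$. In either case its prescribed value is $e_i^{\mathsf T}$. We can therefore choose the free rows so that, for every $i$, the $i$th rows of these matrices include $e_i^{\mathsf T},\dots,e_{i+n-1}^{\mathsf T}$. By Lemma A.2 with $K=H[R_t,:]$, the map $L_t$ is onto.

Hence some tuple of invertible matrices makes every $L_t$ onto. Lemma A.1, with $A^0=I$, shows that $Q(\cdot,I)$ is a nonzero polynomial. Fix any $V$ with $Q(V,I)\ne0$.

For every $A$, we have $Q(V,I+\varepsilon A)\neq0$ for all small $\varepsilon>0$. The weights that the lemma gives for $I+\varepsilon A$ satisfy

$$\varepsilon^{-1}\Big(\sum_tP_{R_t}F_t-F_0\Big)=A,$$

and the left side is a permitted readout. ∎

## B Proof of Theorem 4.2

**Part (i).** The bound $T+1\ge\tau$ is Theorem 4.1(i). For the other bound we may assume $T+1<2d/r$. Put $a=\lceil T/2\rceil$ and $n=ra$, so that $n\le r(T+1)/2<d$. Define

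$$K=\bigcap_{1\le t\le a}\ker(V_tD_{t,0}),\qquad Y=\sum_{a<t\le T}\operatorname{range}(D_{T+1,t}V_t).$$

Then $\dim K\ge d-n$ and $\dim Y\le n$. By induction on $t$, $F_t$ vanishes on $K$ for $1\le t\le a$. Hence $A=\Psi_V(D)$ satisfies

$$(A-D_{T+1,0})K\subseteq Y .$$

This condition involves only $d(T+1)$ of the weights. For fixed values of those weights, it confines $A$ to an affine space of codimension at least $(d-n)^2$. So $\mathcal C(V)$ lies in a semialgebraic set of dimension at most $d(T+1)+d^2-(d-n)^2$.

Positive measure therefore forces $(d-n)^2\le d(T+1)\le2d^2/r$. Thus $r(T+1)/2\ge n\ge d(1-\sqrt{2/r})$.

**Part (ii).** Let $m=\lceil d/\rho\rceil$, and cover $[d]$ by sets $C_1,\dots,C_m$ of size $\rho$. Surplus layers can be ignored, so take $T=2m+1$. Set $D_{t,0}=P_{C(t)}$ and $D_{T+1,t}=P_{R(t)}$, where for $1\le i\le m$

$$C(i)=R(i+1)=C_i,\qquad C(2m+2-i)=R(2m+2-i)=C_i,$$

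and $R(1)=C(m+1)=\emptyset$. Set all other weights to zero.

At this point, the derivative of $\Psi_V$ in a direction $X$ of $D_{t,s}$, for $1\le s<t\le T$, is

$$P_{R(t)}V_tXV_sP_{C(s)}.$$

The block $C_j\times C_i$ is served by two pairs $(s,t)$:

- if $i\le j$, by $(i,\,j+1)$ and $(i,\,2m+2-j)$, which share their source;
- if $i>j$, by $(i,\,2m+2-j)$ and $(2m+2-i,\,2m+2-j)$, which share their destination.

In each case three distinct layers are involved. Consider the first case. Since $\rho\lceil\rho/2\rceil\le d$, we can give each $\beta\in C_i$ its own set of $\lceil\rho/2\rceil$ coordinates $u$. Let the source layer have entry $1$ at these positions $(u,\beta)$ and zero elsewhere.

Choose the two destination layers to be supported on the rows $C_j$. For each $\beta$, let their columns at the coordinates $u$ belonging to $\beta$ together include every $e_\alpha$ with $\alpha\in C_j$. All three layers have rank at most $\rho$. The directions $X=e_ue_u^{\mathsf T}$ now produce every $e_\alpha e_\beta^{\mathsf T}$ in the block. The second case is the transpose of the first.

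Spanning a given block is thus a nonempty Zariski-open condition on the factors. For almost every $V$ all blocks are spanned, so the derivative is onto and $\mathcal C(V)$ has an interior point.

**Part (iii).** Cover $[d]$ by $m=\lceil d/\rho'\rceil$ sets $C_i$ of size $\rho'$. For $i\le m$, layer $i$ reads only $P_{C_i}x$. Layer $m+j$ reads only the first $m$ layers, and the readout is $\sum_jP_{C_j}F_{m+j}$. The output is

$$\sum_{i,j}P_{C_j}V_{m+j}D_{m+j,i}V_iP_{C_i},$$

which is linear in the $D_{m+j,i}$. Since $\rho'^2\le d$, the construction in part (ii) works with one destination and $\rho'$ coordinates for each $\beta$. So for almost every $V$, each term ranges over its whole block. ∎

## C Proof of Theorem 4.3

**Part (i).** Apply (A.1) to each of the finitely many sets $R$ of size $\min\{d,N_k(T)\}$, and transpose. For almost every $V$, the closure of $\mathcal C_k(V)$ contains $AP_R$ for every $A$ and every such $R$. Take $R$ to index the columns of $A$ of largest norm.

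**Part (ii).** We use Warren's theorem (1968), in the form given by Goldberg and Jerrum (1995): $m\ge p$ real polynomials of degree at most $\delta$ in $p$ variables have at most $(8e\delta m/p)^p$ sign patterns in $\{-,0,+\}^m$.

Let $p=dN_{k+2}(T+1)$ be the number of weights. The claim is trivial if $p\ge d^2$, so assume $p<d^2$, which implies $T+1<d$. Since the class is closed under scalar multiplication,

$$\mathsf{ER}^*(\mathcal C_k(V))=\|A\|_F^2-\sup_M\langle A,M\rangle^2,$$

where $M$ ranges over the members of unit Frobenius norm.

Consider the polynomials $\Psi_V(D)_{ij}-l/d^2$ for integers $|l|\le d^2$. There are between $d^2$ and $3d^4$ of them, each of degree at most $T+1$. They have at most $(24e\,d^5)^p\le d^{12p}$ sign patterns.

Two unit-norm members with the same pattern are within Frobenius distance $1/d$. The unit-norm members therefore have a $1/d$-net $\mathcal N$, drawn from among themselves, with $|\mathcal N|\le d^{12p}$.

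A standard normal $g$ satisfies $\mathbb Ee^{g^2/4}=\sqrt2$. By Jensen's inequality, $\mathbb E\max_{M\in\mathcal N}\langle A,M\rangle^2\le4\log(\sqrt2|\mathcal N|)$. Therefore

$$\mathbb E\sup_M\langle A,M\rangle^2\le8\log(\sqrt2|\mathcal N|)+2\,\mathbb E\|A\|_F^2/d^2\le96p\log d+5\le100p\log d .\qquad∎$$

## D Proof of Theorem 4.4

We use the following consequence of Singer's theorem (1938). For a prime power $q$ and $m=q^2+q+1$, there is a set $\Lambda\subset\mathbb Z_m$ of size $q+1$ with $\Lambda-\Lambda=\mathbb Z_m$.

Row $i$ of $S^aM$ is row $i+a$ of $M$. We call a matrix *available* if it is a combination $\sum_sD_sF_s$, with diagonal $D_s$, of outputs already computed.

### D.1 Proof of part (i)

The layers are organized in passes. Each pass computes some rows of the target from the outputs of earlier passes. It also carries a random matrix, which makes its own outputs useful to later passes and is subtracted at the end.

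We may assume that $d$ is large, since $d-1$ shifts always suffice.

**Offsets.** Let $q$ be a power of two with $d^{1/3}\le q<2d^{1/3}$, and put

$$m=q^2+q+1,\quad \mu=d/m,\quad b=\lceil\mu\rceil,\quad \ell=\lceil3\log_2d\rceil,\quad h=\lceil\sqrt{2b+2}\rceil+5 .$$

Then $b=\Theta(d^{1/3})$. Write $\Lambda=\{\lambda_1,\dots,\lambda_{q+1}\}\subset\{0,\dots,m-1\}$. Put $\phi_a=\lfloor\mu\lambda_a\rfloor$ and $\phi_{q+2}=0$.

For each $0\le c<m$, fix a pair $(a,a')$ with $\lambda_{a'}-\lambda_a\equiv c\pmod m$. There is then an integer $\delta_c\equiv\phi_{a'}-\phi_a\pmod d$ with $|\delta_c-\mu c|<1$. We have $\delta_0=0$, and we set $\delta_m=d$. The integer intervals $I_c=[\delta_c,\delta_{c+1})$ partition $\mathbb Z_d$, and

$$b-2\le|I_c|\le b+1 .$$

**Assigning rows to passes.** For $6\le n\le h$, let $g_n=\lceil(b+1+\ell^2)/n\rceil$. For large $d$ we have $h\le2\sqrt b$ and $2(\ell^2+3)\le\sqrt b$, so

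$$\frac{b-2}{g_n}\ge n-\frac{n(n+\ell^2+3)}{b}\ge n-5 .$$

Each $I_c$ thus contains $n-5$ disjoint intervals of length $g_n$. Moreover, $\sum_{n=6}^h(n-5)\ge b+1$.

We can therefore assign to every row $i\in I_c$ a pass $n(i)$ and an interval $E_i\subseteq I_c$ of length $g_{n(i)}$. We do this so that rows assigned to the same pass have disjoint intervals.

**Layers.** The first $2b$ layers are the shifts $S^a$ with $0<|a|\le b$, applied to the input. They make available every matrix supported within cyclic distance $b$ of the diagonal. Let $Z_0,\dots,Z_h$ be such matrices, with independent uniform entries from $\{0,1\}$ in that band.

Next come passes $n=0,\dots,h$, of $q+2$ layers each. Pass $n$ computes

$$F_{n,1}=S^{\phi_1}Z_n,\qquad F_{n,a+1}=S^{\phi_{a+1}-\phi_a}\big(F_{n,a}+M_{n,a}\big)\quad(1\le a\le q+1),$$

where

$$M_{n,a}=\sum_{n'<n}\ \sum_{a'\le q+1}X_{n,a,n',a'}\,F_{n',a'}$$

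and the $X$'s are diagonal matrices to be chosen. Unrolling the recursion gives

$$F_{n,a}=S^{\phi_a}\Big(Z_n+\sum_{j<a}S^{-\phi_j}M_{n,j}\Big). \tag{D.1}$$

In particular, the matrix

$$Y_n=F_{n,q+2}-Z_n=\sum_{a\le q+1}S^{-\phi_a}M_{n,a}$$

is available. Row $u$ of $Y_n$ is an arbitrary linear combination of the rows $F_{n',a'}[u-\phi_a,:]$ with $n'<n$. Different rows $u$ use different coefficients.

The last $2b$ layers are again the shifts $S^a$ with $0<|a|\le b$. For $|a|\le b$, let $J_{n,a}$ be the set of $u$ with $n(u-a)=n$ and $u\in E_{u-a}$. These layers allow the readout

$$\sum_{|a|\le b}S^a\sum_nP_{J_{n,a}}Y_n .$$

Every element of $E_i$ is within distance $b$ of $i$, so row $i$ of this matrix is

$$\sum_{u\in E_i}Y_{n(i)}[u,:]. \tag{D.2}$$

The shifts depend only on $d$. Since $q\sqrt{2b}\le\sqrt{2d+2m}$, their number is

$$T=4b+(h+1)(q+2)\le\sqrt{2d}+O(d^{1/3}).$$

**Choosing the weights.** Process the passes in order. In pass $n$, for each row $i$ with $n(i)=n$, solve the linear system that makes (D.2) equal to $A[i,:]$, using a fixed deterministic rule. These systems have disjoint unknowns. Set all other coefficients to zero, and also those of any unsolvable system.

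For fixed $A$, the matrices $M_{n,a}$ are then functions of $Z_0,\dots,Z_{n-1}$. It remains to show that, with high probability, every system is solvable.

**Solvability.** Fix a row $i$ and put $n=n(i)$. For $n'<n$, $u\in E_i$ and $0\le c<m$, take the pair $(a,a')$ attached to $c$. The system for row $i$ may use the vector $F_{n',a'}[u-\phi_a,:]$. By (D.1), this vector has the form

$$v_{n',u,c}=Z_{n'}[u+\delta_c,:]+(\text{a function of }Z_0,\dots,Z_{n'-1}).$$

We call $c$ its label. The translates $B_c=\min E_i+I_c$ partition $\mathbb Z_d$, and $u+\delta_c\in B_c$ because $|E_i|\le b-2$. Three facts follow.

- Different triples $(n',u,c)$ use different random rows.
- The entries of $Z_{n'}[u+\delta_c,:]$ in $B_c$ lie in the band, so they are independent fair bits.
- Each label occurs $ng_n\ge b+1+\ell^2$ times.

Reveal these vectors one at a time, in order of increasing $n'$. Before starting on a value of $n'$, reveal all earlier matrices $Z$ completely.

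We maintain a subspace $W$ spanned by revealed vectors and a set of coordinates $J$ such that $\mathbb F^d=W\oplus\mathbb F^J$. Initially $W=0$ and $J=\mathbb Z_d$. When a vector $v$ with label $c$ arrives, project it onto $\mathbb F^J$ along $W$. If the projection is nonzero at some $j\in J\cap B_c$, add $v$ to $W$ and remove one such $j$ from $J$. This preserves the direct sum. Otherwise, discard $v$.

Let $\nu=|J\cap B_c|$ when $v$ arrives. Condition on the past and on the bits of the new row outside $J\cap B_c$. The projection fixes $\mathbb F^J$, so its coordinates in $J\cap B_c$ are a fixed vector plus $\nu$ fair bits. Hence $v$ is discarded with conditional probability at most $2^{-\nu}$.

For each $c$ and each $1\le\nu\le|B_c|$, define a bad event as follows:

- if $\nu\ge\ell$, some vector with label $c$ is discarded while $|J\cap B_c|=\nu$;
- if $\nu<\ell$, at least $\ell$ vectors with label $c$ are discarded while $|J\cap B_c|=\nu$.

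Each bad event has probability at most $2^{-\ell}$, and there are $d$ of them. If none occurs, each $J\cap B_c$ becomes empty after at most $b+1+\ell^2$ vectors with label $c$. Then $W=\mathbb F^d$, and the system for row $i$ is solvable.

A union bound over the rows shows that all systems are solvable with probability at least $1-d^22^{-\ell}\ge1-1/d$. This holds for every $A$ and every field, and the algorithm only solves $d$ linear systems of polynomial size. ∎

### D.2 Proof of part (ii)

Since $m$ is odd, $\mathbb Z_d\cong\mathbb Z_m\times\mathbb Z_2$. Translate $\Lambda$ so that $\Lambda=\{\lambda_0=0,\lambda_1,\dots,\lambda_q\}$. Let $\phi_0,\dots,\phi_{2q+1}$ be the sequence

$$(\lambda_0,0),\dots,(\lambda_q,0),\ (\lambda_q,1),\dots,(\lambda_0,1).$$

Every element of $\mathbb Z_d$ equals $\phi_s-\phi_t$ for some $s\le t$. For $(c,1)$, take one term from each half. For $(c,0)$, write $c=\lambda_a-\lambda_{a'}$, and use the first half if $a\le a'$ and the second half otherwise.

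Put $T=2q+2$, $\phi_T=0$ and $V_t=S^{\phi_t-\phi_{t-1}}$. The chain gives $F_t=S^{\phi_t}$, so the readout $F_T-F_0$ is zero.

At this point, the derivative in a direction $X$ of $D_{t+1,s}$, for $s\le t<T$, is $S^{-\phi_t}XS^{\phi_s}$. As $X$ varies, this ranges over the whole cyclic diagonal with offset $\phi_s-\phi_t$. The derivative is therefore onto, and $\mathcal C(V)$ contains a neighborhood of zero. Being closed under scalar multiplication, it contains every matrix. ∎

## E Proof of Proposition 4.5

Call a function of $x$ *available* if it is a combination $\sum_sD_sy_s$ of outputs already computed. Sums and diagonal multiples of available functions are available. Every available function is bounded on the given bounded input set.

Almost surely, the frozen matrices are invertible and $c_1$ has no zero entry. Give layer 1 the input zero. It outputs $c_1$, so all constant vectors become available.

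Suppose $g$ is available, and give layer $t$ the input $g+\beta U_t^{-1}\mathbf 1$. For large $\beta$ all of its ReLUs are active, so it outputs $V_tU_tg$ plus a constant. Thus $V_tU_tg$ becomes available, and the layer acts as a linear layer with matrix $V_tU_t$.

The map $(V_t,U_t)_t\mapsto(V_tU_t)_t$ is polynomial and onto. Almost surely, therefore, the products in any $\tau+2$ successive ReLU layers avoid the zero set excluded in the proof of Theorem 4.1(iii). This gives the following property:

$$\text{if }z\text{ is available, then }\tau+2\text{ further ReLU layers make any affine function of }z\text{ available.} \tag{E.1}$$

**Part (i).** Suppose that an invertible affine image of the target's hidden state $h$ is available, as is true initially for $h=x$. Let the next hidden state be $\sigma(Wh+w)$.

Use (E.1) to make $U_t^{-1}(Wh+w)$ available, where $t$ is the layer following that group. On this input, layer $t$ outputs $V_t\sigma(Wh+w)+c_t$. This is an invertible affine image of the next hidden state.

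After $L$ such steps, one more use of (E.1) gives the output. The total depth is $1+L(\tau+3)+(\tau+2)=(L+1)(\tau+3)$.

**Part (ii).** Write the frozen attention layer $t$ as

$$W^O_t\operatorname{att}(W^Q_tz_1,\,W^K_tz_2,\,W^V_tz_3),$$

where $\operatorname{att}$ is multi-head attention without projections. Suppose that the target's residual stream $h$ is available, and let $W^Q,W^K,W^V,W^O$ be the projections of its next attention layer.

Three uses of (E.1) make available $(W_t^Q)^{-1}W^Qh$, $(W_t^K)^{-1}W^Kh$ and $(W_t^V)^{-1}W^Vh$, where $t$ is the next frozen attention layer. Its three GRNs pass these in as $z_1,z_2,z_3$. A fourth use of (E.1) applies $W^O(W^O_t)^{-1}$ to its output, and adding $h$ gives the updated stream.

A target MLP of width $O(d)$ is a sum of $O(1)$ MLPs of width $d$, each of which is handled as in part (i). Unused layers receive weight zero. Each target block thus costs $O(\tau)=O(\sqrt d)$ layers. ∎
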